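# Dynamic Assortment with Products Designed During the Season: A Worst-Case Analysis of the Index Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A fast-fashion retailer keeps designing products while it is still learning the demand for earlier ones. How much can an index policy lose by simply adding each new design to its list of candidates? We study a finite season with $N$ shelf slots, no lead time, and independent products whose expected profits are nonnegative martingales, as they are under Bayesian learning. Products are released on an arbitrary calendar that does not react to sales. We prove that displaying the $N$ products with the highest exact finite-horizon Gittins indices earns at least a fraction $1-\ln 2-5/(2N)$ of the optimal profit of a retailer who knows the calendar. This fraction is positive for $N\ge 9$ and does not depend on the season length, the priors or the number of products. For martingale products, the constant $1-\ln 2\approx 0.307$ is best possible. When all products are available from the start, the guarantee rises to $1/2-4/N$. With releases during the season, even Gamma-Poisson demand can bring the index policy arbitrarily close to half the profit of a retailer who ignores all sales data.

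## 1 Introduction

### 1.1 Motivation

Caro and Gallien (2005) model the assortment decisions of firms such as Zara as a finite-horizon bandit problem with several plays per period. They give each product an index, the highest rent that it could afford to pay for a shelf slot, and fill the shelf with the products of highest index. Their model fixes the candidate products before the season starts. They remark, however, that in practice new products would be added as they are designed (§2.2 of their paper).

An index policy seems well suited to this, since adding a product changes no other index. But the index values a test on the premise that a successful product will stay on the shelf. If a more promising design appears soon afterwards, the policy removes the winner that it has just paid to find and starts testing again. With a steady supply of designs it may do so all season. This raises a question: can the design department keep the store so busy testing that it earns almost nothing?

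We show that the loss can be large but, for shelves of at least nine slots, is bounded, and we determine the worst case for large shelves. The results below assume independent products with nonnegative martingale profits and no lead time. They concern the exact index rather than its closed-form approximation.

- For every calendar fixed in advance, the index policy earns at least $1-\ln2-5/(2N)$ times the profit of an optimal retailer who knows the calendar (Proposition 1).
- If all products are available from the start, it earns at least $1/2-4/N$ times the optimum (Proposition 2).
- For every $N$, some calendars bring the ratio below any number exceeding $1-\ln 2$, even against a retailer who neither learns nor knows the calendar (Proposition 3).
- Within the Gamma-Poisson model of Caro and Gallien, the same statement holds with $1/2$ in place of $1-\ln2$ (Proposition 4).

We review related work in §1.2 and define the model in §2. The guarantees are derived in §3 and the unfavorable calendars are described in §4. Section 5 considers calendars that react to sales, and §6 concludes. Proofs are collected in the Appendix.

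### 1.2 Literature Review

The finite-horizon index goes back to Bradt et al. (1956). It is the counterpart of the index of Gittins (1979), and Niño-Mora (2011) studies its computation. Its use with several plays follows Whittle (1988), Castañon (1997) and Caro and Gallien (2005). The last paper evaluates an approximation of the index numerically against a dual bound. Lattimore (2016) bounds the regret of the index policy for a fixed set of Gaussian arms and one play. Hu and Frazier (2017) and Brown and Smith (2020) obtain asymptotically optimal policies from other indices, which use Lagrange multipliers computed from the whole product set.

A second group of papers gives multiplicative guarantees when all arms are known at the outset. Goel et al. (2009) obtain constant factors from index-based policies with one play. With several plays, Farias and Madan (2011) obtain the fraction $1/8$, which Guha et al. (2010) and Guha and Munagala (2013) improve to essentially $1/2$. These multiple-play policies begin by solving a relaxation that involves every arm. Proposition 2 shows that the index policy matches the fraction $1/2$ as $N$ grows, and Proposition 1 gives a guarantee when the arms are not known in advance. We know of no published constant-factor profit guarantee for this policy with several plays, even for a fixed product set.

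Arriving arms were considered by Whittle (1981), who proves that the Gittins policy is optimal with one play, discounting and independent, identically distributed arrivals. Ghalme et al. (2021) and Zheng et al. (2026) study regret under conditions on the arriving arms. Mate et al. (2021) approximate finite-horizon indices for streams of restless arms. None of these papers bounds the profit ratio for an arbitrary calendar.

Our analysis borrows three ideas. Inequality (4) below is a form of the truncation theorem of Guha et al. (2010). Representing an arm by a random variable derived from its single-arm value function follows Whittle (1980), and is related to the prevailing charges of Weber (1992) and the capped values of Kleinberg et al. (2016). Potentials that refer to the optimal solution are standard in competitive analysis (Sleator and Tarjan 1985). The new ingredients are the potential of §3.3 and the two inequalities that it satisfies.

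## 2 Model Definition and Discussion

### 2.1 Model Definition

#### 2.1.1 Supply

Periods are numbered $t=T,\dots,1$, so that $t$ is the number of periods left. There are finitely many products. Product $s$ is released in period $a_s$ and is available in all periods $t\le a_s$. In each period the retailer displays at most $N$ available products, and this decision takes effect at once. We include $N$ products of zero profit from the start, so that the shelf can always be filled.

The *calendar* is the list of all products with their release periods and priors. Except in §5, it is fixed before the season.

#### 2.1.2 Demand

The retailer's information about product $s$ is a state $x_s$, equal to $x_s^0$ at release. Displaying the product yields a finite expected profit $\mu_s(x_s)\ge0$ and moves it to a random state $x_s'$. Transitions are Markovian and independent across products, and a product that is not displayed keeps its state. We assume the martingale property

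$$\mathbb E[\mu_s(x_s')\mid x_s]=\mu_s(x_s). \tag{1}$$

This holds whenever $\mu_s$ is the posterior mean of a fixed unknown profit rate. In the Gamma-Poisson model, the state is the pair $(m_s,\alpha_s)$ and $\mu_s=r_sm_s/\alpha_s$, where $r_s$ is the margin. A display with $n_s$ sales leads to the state $(m_s+n_s,\alpha_s+1)$.

#### 2.1.3 Policies

We drop the subscript $s$ when discussing one product. Its value at a constant shelf rent $\lambda\ge0$ is given by $H_0=0$ and

$$H_t(x,\lambda)=\max\big\{0,\ \mu(x)-\lambda+\mathbb E H_{t-1}(x',\lambda)\big\}. \tag{2}$$

Its index is $\eta_t(x)=\min\{\lambda\ge0:H_t(x,\lambda)=0\}$. These are equation (12) and the threshold $\eta_{t,s}$ of Caro and Gallien (2005). The *index policy* displays $N$ available products of highest index, with ties broken arbitrarily. Let $V$ be its expected season profit.

We compare it with two retailers.

- The *clairvoyant* retailer knows the calendar, learns demand only by displaying products, and acts optimally. Its expected profit is $J^*$.
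- The *no-learning* retailer always displays the $N$ available products with the highest initial expected profits $\mu_s(x_s^0)$. Its expected profit is $V^0\le J^*$.

### 2.2 Model Discussion

**Arbitrary calendars.** No relation is assumed between earlier and later designs. A random calendar that is independent of demand is covered by conditioning on it.

**Exact index.** We study the index defined by (2). Our guarantees do not cover the closed-form approximation of Caro and Gallien or its adaptation to lead times.

**Martingale profits.** Without (1) there is no constant guarantee. Suppose that each period $t\ge2$ brings $N$ products that pay nothing on their first display and $1/(t-1)$ on every later one. Their index at release is $1/t$, which equals the index of the batch tested in the previous period. If ties favor the newest products, the policy earns only in the last period, and $V=N$. Keeping every second batch for two periods earns about $(N/2)\ln T$.

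## 3 Analysis

Throughout, $\rho=1-\ln2$. When a period $t\ge2$ is fixed, we write $\theta=(t-1)/t$.

### 3.1 Properties of the Single-Product Problem

We first summarize each product by a random variable whose mean is its current expected profit and whose largest value is its index.

**Lemma 1** *For every state $x$ and $t\ge1$ there is a random variable $Z_t(x)\in[0,\eta_t(x)]$ with mean $\mu(x)$ such that, for all $\lambda\ge0$,*

$$\mathbb E[Z_t(x)-\lambda]^+=H_t(x,\lambda)/t. \tag{3}$$

*For $t\ge2$ we have $\eta_{t-1}(x)\le\eta_t(x)$ and*

$$\mathbb E[Z_t(x)-\lambda]^+\le\mathbb E[Z_{t-1}(x)-\theta\lambda]^+. \tag{4}$$

Inequality (4) limits how fast a product loses value while it waits off the shelf.

### 3.2 The Clairvoyant Profit

We need only two numbers per product from the clairvoyant policy: its expected number of displays $C_s$ and its average profit per display $v_s$.

**Lemma 2** *There are $C_s\in[0,a_s]$ and $v_s\ge0$ with $\sum_sv_sC_s=J^*$ such that, for all $t$, $s$ and $\lambda\ge0$,*

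$$\sum_{s:\,a_s\le t}C_s\le Nt\qquad\text{and}\qquad C_s[v_s-\lambda]^+\le H_{a_s}(x_s^0,\lambda). \tag{5}$$

### 3.3 A Potential Function

The worth of the current candidates depends on how much shelf space later designs will claim. We measure that claim by a number $D\in[0,t]$, in periods of the full shelf. Define

$$G_D(u)=\begin{cases}0,&u\le D/2,\\ D\ln(2u/D),&D/2<u\le D,\\ u-\rho D,&u>D,\end{cases}
\qquad\quad
\psi_{t,D}(n)=\int_0^nG_D\big(t(1-z/N)\big)\,dz .$$

The function $G_D$ is continuous, with slope $\max\{1,D/u\}$ for $u>D/2$. Hence $\psi_{t,D}$ is concave and nondecreasing, with slope at most $t$.

Let $\mathbf x$ be the vector of states of a set of products. Draw the variables $Z_t(x_s)$ independently, and let $B(\lambda)$ count those that exceed $\lambda$. Put

$$\Phi_{t,D}(\mathbf x)=\mathbb E\int_0^\infty\psi_{t,D}(B(\lambda))\,d\lambda,
\qquad
Q_t(\mathbf x)=\mathbb E\int_0^\infty\min\{B(\lambda),N\}\,d\lambda,$$

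and let both be zero for $t=0$. Thus $Q_t$ is the expected sum of the $N$ largest draws, and the potential $\Phi_{t,D}$ is a weighted sum of the same draws. When $D=t$, only the top half of the shelf receives weight.

The first of our two inequalities says that the profit of the index policy covers any expected fall in the potential, up to a correction of order $1/N$.

**Lemma 3** *Let $0\le D\le t-1$. Suppose that the index policy displays the set $A$ in period $t$, and that the states of the available products move from $\mathbf x$ to $\mathbf x'$. Then*

$$\Phi_{t,D}(\mathbf x)\le\sum_{s\in A}\mu_s(x_s)+\mathbb E\Big[\Phi_{t-1,D}(\mathbf x')+\frac2NQ_{t-1}(\mathbf x')\Big].$$

The second describes a release, which adds a candidate and reduces the claim of the designs still to come.

**Lemma 4** *Let $t\ge1$ and $0\le D'\le D\le t$.*

*(i) $\Phi_{t,D'}(\mathbf x)\ge\Phi_{t,D}(\mathbf x)+\rho(D-D')Q_t(\mathbf x)$.*

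*(ii) Suppose that $C=N(D-D')$ is at most $t$, and that an additional product in state $x$ satisfies $C[v-\lambda]^+\le H_t(x,\lambda)$ for some $v\ge0$ and all $\lambda\ge0$. Then*

$$\Phi_{t,D'}(\mathbf x,x)\ge\Phi_{t,D}(\mathbf x)+\Big(\rho-\frac1{2N}\Big)vC .$$

Part (ii) holds whatever the other products look like. If few of them are better than $v$, the new product receives a large weight. If many are, the reduction of $D$ raises their weights instead.

### 3.4 The Performance Guarantee

We now let $D$ track the shelf space that the clairvoyant retailer devotes to products not yet released. Each release raises the potential by about $\rho$ times that product's clairvoyant profit. The potential is zero at both ends of the season, so by Lemma 3 these increases must be earned. This gives our main result.

**Proposition 1** *In the model of §2.1, for every $N$, $T$ and fixed calendar,*

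$$V\ge\Big(1-\ln2-\frac5{2N}\Big)J^*.$$

The bound is vacuous for $N\le8$. For the shelf of $N=30$ used by Caro and Gallien, the fraction exceeds $0.22$. The same potential gives a better fraction in their original setting.

**Proposition 2** *In the model of §2.1, if all products are available in period $T$, then $V\ge(1/2-4/N)J^*$.*

## 4 Worst-Case Calendars

### 4.1 Martingale Products

The constant in Proposition 1 cannot be improved, even against the weaker benchmark.

**Proposition 3** *For every $N$ and $\varepsilon>0$ there is an instance of the model of §2.1 with $V\le(1-\ln2+\varepsilon)V^0$ and $V^0>0$. Consequently, the infimum of $V/J^*$ over instances with $N$ slots and $J^*>0$ lies between $1-\ln2-5/(2N)$ and $1-\ln2$.*

In this instance the season is divided into blocks of $L$ periods. Within a block, each slot tests new designs until one succeeds. It has found a success after $i$ periods with probability $i/(L+i)$. The designs of the next block then displace every success. Meanwhile, products of known and nearly equal profit are available but never chosen. The policy therefore earns about

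$$\frac1L\sum_{i=1}^L\frac{i}{L+i}\approx\int_0^1\frac{u}{1+u}\,du=1-\ln2$$

times what those products would have earned.

Since $1/2-4/N>1-\ln2$ for $N\ge21$, Propositions 2 and 3 show that releases during the season strictly lower the worst-case ratio for such shelves.

### 4.2 Gamma-Poisson Demand

The products used for Proposition 3 satisfy (1) but are not Gamma-Poisson. A large loss also occurs in that model.

**Proposition 4** *For every $N$ and $\varepsilon>0$ there is a fixed calendar of Gamma-Poisson products with integer shape parameters for which $V\le(1/2+\varepsilon)V^0$ and $V^0>0$.*

The worst-case ratio for Gamma-Poisson demand thus lies between $1-\ln2-5/(2N)$ and $1/2$. We have not determined its exact value. Both constructions use long seasons in which the designs become steadily more profitable, so they describe a risk rather than typical performance.

## 5 Model Extensions

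Designers may respond to what sells. A calendar that reacts to sales has no fixed clairvoyant value, but we can still compare the index policy with the best immediate use of its own information. Let $P_t$ be the sum of the $N$ largest expected profits $\mu_s(x_s)$ among the products available in period $t$, along the path of the index policy.

**Proposition 5** *Let releases depend arbitrarily on the past, with the number of products and their initial expected profits bounded. If each product evolves after its release as in §2.1.2, then*

$$V\ge\Big(1-\ln2-\frac2N\Big)\,\mathbb E\sum_{t=1}^TP_t .$$

## 6 Conclusions

For independent products with nonnegative martingale profits, no lead time and a fixed calendar, the worst-case ratio of the exact index policy tends to $1-\ln2$ as the shelf grows. New designs can make the policy much worse than not learning at all. On a shelf of at least nine slots, they cannot push its share of the optimal profit to zero. Our analysis leaves open the ratio for smaller shelves, the exact constant for Gamma-Poisson demand, and the effect of a positive lead time.

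## A Appendix

For a function $\psi$ we write $\Delta\psi(n)=\psi(n+1)-\psi(n)$.

### A.1 Proof of Lemma 1

Let $x_j$ be the state after $j$ displays, with $x_0=x$. Unrolling (2) gives

$$H_t(x,\lambda)=\max_\tau\ \mathbb E\sum_{j<\tau}\big(\mu(x_j)-\lambda\big), \tag{6}$$

where $\tau\in\{0,\dots,t\}$ ranges over stopping times. Thus $H_t$ is nondecreasing in $t$, which gives $\eta_{t-1}\le\eta_t$. It is also convex in $\lambda$, with slopes in $[-t,0]$. By (1), it equals $t\mu(x)$ at $\lambda=0$ and vanishes for $\lambda\ge t\mu(x)$. Defining $\Pr(Z_t(x)>\lambda)$ as minus the right derivative of $H_t(x,\lambda)/t$ gives (3), the mean and the range.

For (4), let $\tau$ be optimal in (6) and put $e_j=\mathbb E[\mu(x_j)\mathbf 1\{\tau>j\}]$. By (1) and nonnegativity,

$$e_{j+1}\le\mathbb E[\mu(x_{j+1})\mathbf 1\{\tau>j\}]=e_j .$$

Hence $\sum_{j<t-1}e_j\ge\theta\sum_{j<t}e_j$. Using the stopping time $\min\{\tau,t-1\}$, we obtain

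$$H_{t-1}(x,\theta\lambda)\ge\theta\sum_{j<t}e_j-\theta\lambda\,\mathbb E\tau=\theta H_t(x,\lambda).$$

Divide by $t-1=\theta t$. □

### A.2 Proof of Lemma 2

Let $C_s$ and $v_sC_s$ be the expected number of displays and the expected profit of product $s$ under the clairvoyant policy, with $v_s=0$ if $C_s=0$. Products with $a_s\le t$ can be displayed only in the last $t$ periods, which gives the first inequality in (5).

By (2) and $H_t\ge H_{t-1}$, the quantity $H_t(x_s,\lambda)$ is at least the product's profit net of rent in period $t$ plus the expected value of $H_{t-1}$ at its next state. This is true whether or not it is displayed. Summing over periods gives $H_{a_s}(x_s^0,\lambda)\ge C_s(v_s-\lambda)$. Since $H_{a_s}\ge0$, the second inequality follows. □

### A.3 Proof of Lemma 3

We use two auxiliary lemmas. For a concave nondecreasing $\psi$ with $\psi(0)=0$ and a nonnegative vector $\mathbf z$, let

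$$F_\psi(\mathbf z)=\int_0^\infty\psi\big(\#\{s:z_s>\lambda\}\big)\,d\lambda .$$

**Lemma 5** *Let $\mathbf Z$ have independent, nonnegative, integrable coordinates. Replace $Z_s$ by a nonnegative integrable $Y$ that is independent of the other coordinates, and suppose that for some $d,\eta\ge0$ and all $\lambda\ge0$,*

$$\mathbb E[Y-\lambda]^+\ge\mathbb E[Z_s-\lambda]^++d\,\mathbf 1\{\lambda\le\eta\}.$$

*Then $\mathbb EF_\psi$ increases by at least $d\,\mathbb E\,\Delta\psi(\#\{j\ne s:Z_j>\eta\})$.*

**Proof:** Condition on the other coordinates. The function $\lambda\mapsto\Delta\psi(\#\{j\ne s:Z_j>\lambda\})$ is nonnegative, nondecreasing and right-continuous, so it equals $\pi([0,\lambda])$ for a finite measure $\pi$. Up to a term that does not involve $z_s$, the value of $F_\psi$ is

$$\int_0^{z_s}\pi([0,\lambda])\,d\lambda=\int[z_s-\lambda]^+\,\pi(d\lambda).$$

The conditional increase is therefore at least $d\,\pi([0,\eta])$. □

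**Lemma 6** *Let $t\ge2$ and $0\le D\le t-1$, and write $\psi=\psi_{t,D}$ and $\tilde\psi=\psi_{t-1,D}$.*

*(i) $\psi(n)\le\tilde\psi(n)+n$ for all $n\ge0$.*

*(ii) Let $b\in\{0,\dots,N\}$, let $M$ be binomial with parameters $N-b$ and $1/t$, and put $\chi(w)=\mathbb E[\psi(b+M+w)-\psi(b+M)]$. Then for all $n\ge b$,*

$$\frac1\theta\chi\big(\theta(n-b)\big)\le\tilde\psi(n)-\tilde\psi(b)+\frac2N\min\{n,N\}.$$

**Proof:** (i) For $0<w\le1$ and $\sigma\in[t-1,t]$, the derivative of $G_D(\sigma w)$ in $\sigma$ is at most $\max\{w,D/\sigma\}\le1$. Thus $G_D(tw)\le G_D((t-1)w)+1$, which also holds for $w\le0$. Put $w=1-z/N$ and integrate over $z$.

(ii) Let $g(z)=G_D(t(1-z/N))$ and $\tilde g(z)=G_D((t-1)(1-z/N))$. These functions reach zero at

$$\bar z=N\Big(1-\frac D{2t}\Big)\qquad\text{and}\qquad\tilde z=N\Big(1-\frac D{2(t-1)}\Big)\ge\frac N2,$$

respectively. Direct substitution gives

$$g(N/t+\theta z)=\tilde g(z),\qquad N/t+\theta z-\bar z=\theta(z-\tilde z).$$

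Let $M_0=M-\mathbb EM$. Since $b+M+\theta(z-b)=N/t+\theta z+M_0$,

$$\frac1\theta\chi\big(\theta(n-b)\big)=\int_b^n\mathbb E\,g(N/t+\theta z+M_0)\,dz .$$

The function $g$ is concave to the left of $\bar z$, has left slope at least $-2t/N$ at $\bar z$, and vanishes to the right. Hence $g(z)-(2t/N)[z-\bar z]^+$ is concave, and Jensen's inequality gives

$$\mathbb E\,g(N/t+\theta z+M_0)\le\tilde g(z)+\frac{2t}N\,\delta\big(\theta(z-\tilde z)\big),
\qquad \delta(w)=\mathbb E[w+M_0]^+-w^+ .$$

The function $\delta$ is nonnegative, and nondecreasing for $w\le0$. Its integral over the real line is $\mathbb EM_0^2/2=(N-b)\theta/(2t)$. Therefore

$$e(n)=\frac{2t}N\int_0^n\delta\big(\theta(z-\tilde z)\big)\,dz$$

is at most $1$, is convex on $[0,N/2]$, and vanishes at $0$. It follows that $e(n)\le\min\{2n/N,1\}$, which proves (ii). □

We now prove Lemma 3. If $t=1$, then $D=0$, $Z_1(x)=\eta_1(x)=\mu(x)$ and $\psi_{1,0}(n)\le\min\{n,N\}$, so the claim is immediate. Let $t\ge2$ and use the notation of Lemma 6.

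Write $\mu_s$ and $\eta_s$ for the current expected profits and indices, and let $y=\min_{s\in A}\eta_s$. Take the following variables to be mutually independent:

- $Z_s$ has the law of $Z_t(x_s)$.
- For $s\notin A$, $Z_s'$ has the law of $Z_{t-1}(x_s)$.
- For $s\in A$, $Z_s'$ is obtained by drawing $x_s'$ and then $Z_{t-1}(x_s')$.

Let $B'(\lambda)=\#\{s:Z'_s>\lambda\}$ and $R=\frac2N\int_0^\infty\min\{B'(\lambda),N\}\,d\lambda$. By (1), $\mathbb EZ_s'=\mu_s$. Since transitions are independent, the lemma is equivalent to

$$\mathbb EF_\psi(\mathbf Z)\le\mathbb E\Big[\sum_{s\in A}Z_s'+F_{\tilde\psi}(\mathbf Z')+R\Big]. \tag{7}$$

By Lemma 1 and the choice of $A$, both $Z_s$ and $Z_s'$ are at most $y$ for $s\notin A$. Let $U=\{s\in A:Z_s'>y\}$ and $b=|U|$.

**First step: the displayed products.** For $s\in A$, let $Y_s=\max\{Z_s',y\zeta_s\}$, where the $\zeta_s$ are further independent Bernoulli variables of mean $1/t$. For $s\notin A$, let $Y_s=Z_s$. If $s\in A$ and $\lambda\le\eta_s$, then (2) and (3) give

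$$\mathbb E[Z_s-\lambda]^+=\theta\,\mathbb E[Z_s'-\lambda]^++\frac{\mu_s-\lambda}t,$$

and therefore

$$\mathbb E[Y_s-\lambda]^+-\mathbb E[Z_s-\lambda]^+=\frac{\mathbb E\max\{Z_s',y,\lambda\}-\mu_s}t\ge\frac{\mathbb E[y-Z_s']^+}t .$$

For $\lambda>\eta_s$ the left side is nonnegative, because $Z_s\le\eta_s$.

Replace $Z_s$ by $Y_s$ for $s\in A$, in order of decreasing index. When $s$ is replaced, every coordinate not yet replaced is at most $\eta_s$. A replaced coordinate $j$ exceeds $\eta_s$ only if $j\in U$. By Lemma 5 and the concavity of $\psi$, this replacement increases $\mathbb EF_\psi$ by at least

$$\frac1t\,\mathbb E[y-Z_s']^+\;\mathbb E\,\Delta\psi(|U\setminus\{s\}|)=\frac1t\,\mathbb E\big[[y-Z_s']^+\Delta\psi(b)\big].$$

The equality uses independence and the fact that $s\notin U$ when $Z_s'<y$. Summing over $s$,

$$\mathbb EF_\psi(\mathbf Z)\le\mathbb E\Big[F_\psi(\mathbf Y)-\frac{\Delta\psi(b)}t\sum_{s\in A\setminus U}(y-Z_s')\Big]. \tag{8}$$

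**Second step: the products below the cutoff.** In this step all expectations are conditional on $(Z_s')_{s\in A}$, so that $U$ and $b$ are fixed. The variable $M=\sum_{s\in A\setminus U}\zeta_s$ is binomial as in Lemma 6. Define a vector $\mathbf X$, indexed by $s\notin U$, by $X_s=Z_s'$ for $s\in A\setminus U$ and $X_s=Z_s$ for $s\notin A$. It is independent of $M$, and its coordinates are at most $y$.

For $\lambda\ge y$, exactly $B'(\lambda)$ coordinates of $\mathbf Y$ exceed $\lambda$. For $\lambda<y$, at most $b+M+\#\{s:X_s>\lambda\}$ do. Thus

$$\mathbb EF_\psi(\mathbf Y)\le\int_y^\infty\psi(B'(\lambda))\,d\lambda+y\,\mathbb E\psi(b+M)+\mathbb EF_\chi(\mathbf X). \tag{9}$$

Let $\xi_s$ be further independent Bernoulli variables of mean $\theta$. For every $s\notin U$ and $\lambda\ge0$,

$$\mathbb E[X_s-\lambda]^+\le\mathbb E[Z_s'-\theta\lambda]^+=\mathbb E[\xi_sZ_s'/\theta-\lambda]^+ .$$

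The inequality is (4) for $s\notin A$, and is trivial for $s\in A\setminus U$. The function $\chi$ is concave and nondecreasing with $\chi(0)=0$. Apply Lemma 5 with $d=0$ to each coordinate, rescale $\lambda$, and use Jensen's inequality for the $\xi_s$:

$$\mathbb EF_\chi(\mathbf X)\le\frac1\theta\,\mathbb EF_\chi\big((\xi_sZ'_s)_{s\notin U}\big)\le\mathbb E\int_0^y\frac1\theta\chi\big(\theta(B'(\lambda)-b)\big)\,d\lambda .$$

By Lemma 6(ii), the right side is at most

$$\mathbb E\Big[\int_0^y\tilde\psi(B'(\lambda))\,d\lambda+R\Big]-y\tilde\psi(b).$$

Since $M$ is integer valued and $\psi$ is concave, $\mathbb E\psi(b+M)\le\psi(b)+\Delta\psi(b)(N-b)/t$. Substitute both bounds in (9), and apply Lemma 6(i) to $\psi(b)$ and to $\psi(B'(\lambda))$ for $\lambda\ge y$. As $yb+\int_y^\infty B'(\lambda)\,d\lambda=\sum_{s\in U}Z_s'$, we obtain

$$\mathbb EF_\psi(\mathbf Y)\le\mathbb E\big[F_{\tilde\psi}(\mathbf Z')+R\big]+\sum_{s\in U}Z_s'+\frac{\Delta\psi(b)}t(N-b)y. \tag{10}$$

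**Third step: combining the bounds.** Insert (10) in (8). The terms containing $y$ cancel and leave $\frac{\Delta\psi(b)}t\sum_{s\in A\setminus U}Z_s'$. Since $\Delta\psi(b)\le t$, inequality (7) follows. □

### A.4 Proof of Lemma 4

Let $\bar z_D=N(1-D/(2t))$. For $D>0$, the derivative $-\partial G_D(u)/\partial D$ equals $0$ for $u<D/2$, equals $1-\ln(2u/D)\in[\rho,1]$ for $D/2<u<D$, and equals $\rho$ for $u>D$. Hence $-\partial\psi_{t,D}(n)/\partial D$ is the integral over $[0,\min\{n,\bar z_D\}]$ of a function with values in $[\rho,1]$. For $n\ge\bar z_D$ it equals

$$\frac Nt\Big(\rho(t-D)+\int_{D/2}^D\big(1-\ln(2u/D)\big)\,du\Big)=\frac Nt\big(\rho(t-D)+\rho D\big)=\rho N .$$

For every $n$ it is therefore at least $\rho\min\{n,N\}$, which gives (i) on integration.

It is also at least $\rho N-[\bar z_D-n]^+$. Since $\bar z_D$ decreases in $D$,

$$\psi_{t,D'}(n)-\psi_{t,D}(n)\ge\frac CN\big(\rho N-[\bar z_{D'}-n]^+\big). \tag{11}$$

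Moreover $G_{D'}(u)\ge[u-D'/2]^+$, so

$$\Delta\psi_{t,D'}(n)\ge\frac tN\int_n^{n+1}[\bar z_{D'}-z]^+\,dz\ge\frac tN\Big([\bar z_{D'}-n]^+-\frac12\Big). \tag{12}$$

By (3) and Lemma 5, the potential can only decrease if we replace the new product's variable by one that equals $v$ with probability $C/t$ and $0$ otherwise. Consider a level $\lambda<v$ that is exceeded by $n$ of the other variables. By (11) and (12), the expected gain at that level is

$$\psi_{t,D'}(n)-\psi_{t,D}(n)+\frac Ct\Delta\psi_{t,D'}(n)\ge\Big(\rho-\frac1{2N}\Big)C .$$

At levels $\lambda\ge v$ the gain is nonnegative. Integrating over $\lambda$ proves (ii). □

### A.5 Proof of Proposition 1

We may assume $N\ge9$, so that $\epsilon=2/(\rho N)<1$. With the numbers of Lemma 2, set

$$D_t=\epsilon t+\frac{1-\epsilon}N\sum_{s:\,a_s\le t}C_s,\qquad t=0,\dots,T.$$

By (5), $D_t\le t$. Along the path of the index policy, let $\mathbf x_t^-$ and $\mathbf x_t$ be the states of the available products just before and just after the releases of period $t$. Put

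$$W_t=\mathbb E\Big[\Phi_{t,D_t}(\mathbf x_t^-)+\frac2NQ_t(\mathbf x_t^-)\Big].$$

Then $W_0=0$, and $W_T=0$ because $\mathbf x_T^-$ is empty.

In period $t$, first lower $D_t$ by $\epsilon$ and apply Lemma 4(i). Then add the new products one at a time, applying Lemma 4(ii) with $C=(1-\epsilon)C_s$ and $v=v_s$. The parameter ends at $D_{t-1}$, and

$$\mathbb E\,\Phi_{t,D_{t-1}}(\mathbf x_t)\ge W_t+(1-\epsilon)\Big(\rho-\frac1{2N}\Big)\sum_{s:\,a_s=t}v_sC_s .$$

By Lemma 3, the left side is at most the expected profit of period $t$ plus $W_{t-1}$. Summing over $t$ gives

$$V\ge(1-\epsilon)\Big(\rho-\frac1{2N}\Big)J^*\ge\Big(\rho-\frac5{2N}\Big)J^*.\qquad\square$$

### A.6 Proof of Proposition 2

Again assume $N\ge9$, let $\epsilon=2/(\rho N)$, and take $D_t=\epsilon t$ for $t<T$. Applying Lemma 3 in every period and Lemma 4(i) between periods, as in §A.5, gives $V\ge\Phi_{T,D}(\mathbf x_T)$ with $D=\epsilon(T-1)$. Since $G_D(u)\ge u-D/2$ for all real $u$,

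$$\psi_{T,D}(n)\ge T\Big(n-\frac{n^2}{2N}-\frac{\epsilon n}2\Big).$$

By Lemmas 2 and 5, we may bound the potential from below by replacing the variable of product $s$ with one that equals $v_s$ with probability $C_s/T$ and $0$ otherwise. The count $B(\lambda)$ is then a sum of independent Bernoulli variables with mean $\beta(\lambda)\le N$. Thus $\mathbb EB(\lambda)^2\le(N+1)\beta(\lambda)$, while $T\int_0^\infty\beta(\lambda)\,d\lambda=J^*$. It follows that

$$V\ge\Big(\frac12-\frac1{2N}-\frac1{\rho N}\Big)J^*\ge\Big(\frac12-\frac4N\Big)J^*.\qquad\square$$

### A.7 Proof of Proposition 3

**Products.** A *safe* product has a constant profit. A *test* product has parameters $p,v,d,q$ and initial expected profit $pv$. Its first display makes it *promising* with probability $p$, and otherwise worthless forever. A promising product has expected profit $v$ until it has been displayed $d\ge2$ times in all. Its expected profit then becomes, permanently, $v/q$ with probability $q$ and $0$ otherwise. Property (1) holds.

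By (6), an index is the largest ratio of expected profit to expected number of displays over stopping times $1\le\tau\le t$. As $q\to0$, the index of an untested product and that of a promising product with $e\ge1$ of its $d$ displays remaining tend respectively to

$$\frac{vt}{1/p+\min\{d,t\}-1}\qquad\text{and}\qquad v\max\{1,t/e\}. \tag{13}$$

**Calendar.** Let $T=KL$, where $K\ge3$ and $L\ge1$ are integers. For $k=K,\dots,3$, block $k$ consists of the periods $t=kL-i+1$ with $i=1,\dots,L$. The releases are:

- in the $i$th period of block $k$, $N$ test products with $p=1/(L+i)$, $v=1/(k-1)$ and $d=t-L$;
- at the start of block $k$, $N$ safe products of profit $1/k$;
- in period $2L$, $N$ safe products of profit $2$.

**Decisions.** We claim that within each block the policy keeps every promising product of that block and fills the other slots with the newest test products. Suppose that it has done so before period $t$ of block $k$, and let $y_t=t/(k(k-1)L)>1/k$. The limits (13) are then as follows.

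- An untested product of block $k$ has $d\le t$ and $1/p+d-1=kL$. Its index is $y_t$.
- A promising product of block $k$ has $e=t-L$. Its index exceeds $y_t$.
- A promising product of an earlier block $j>k$ has $e=(j-2)L$. Its index is $\max\{1/(j-1),\ t/((j-1)(j-2)L)\}\le y_t$.
- Every other available product has index at most $1/k$.

In the last $2L$ periods, all limiting indices other than those of the final safe products are at most $1$.

Now multiply the profits of the test products released in period $t$ by $1+\delta/t$. For small $\delta>0$, this preserves the strict inequalities above and resolves the ties at $y_t$ in favor of the newest products. There are finitely many comparisons, so they remain valid for small $q>0$. The claim follows by induction, and the policy displays the final safe products in the last $2L$ periods.

**Profit.** A slot has found a promising product by the end of the $i$th period of a block with probability

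$$1-\prod_{j=1}^i\Big(1-\frac1{L+j}\Big)=\frac i{L+i}.$$

Its expected profit in that period is at most $(1+\delta)v$ times this probability. Hence

$$V\le(1+\delta)N\sum_{k=3}^K\frac1{k-1}\sum_{i=1}^L\frac i{L+i}+4NL,
\qquad V^0\ge NL\sum_{k=3}^K\frac1k .$$

Choose $L$ large, then $K$ large, and then $\delta$ and $q$ small. The last assertion of the proposition follows from $V^0\le J^*$ and Proposition 1. □

### A.8 Proof of Proposition 4

We first consider products whose profit rate $\Theta$ is revealed by one display. Let $c_t\ge1$ solve $(c_t-1)e^{c_t}=t-1$, so that $c_t$ increases to infinity. In each period $t$, release $N$ safe products of profit $1/(t+1)$ and $N$ test products for which $\Theta$ is exponential with mean $\mu_t=1/(tc_t)$.

The index of such a test product at release solves $\eta=\mu_t+(t-1)\mu_te^{-\eta/\mu_t}$, so it equals $1/t$. Safe products and older untested products have smaller indices, and a tested product has index $\Theta$. In period $t$ the policy therefore keeps the tested products with $\Theta>1/t$ and fills the other slots with the newest test products.

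A product first displayed in period $t$ is displayed in period $u<t$ with probability $\pi_u=e^{-c_tt/u}$. Put $S=\sum_{u<t}\pi_u/u$. The product's expected total profit is

$$\mu_t+\sum_{u<t}\pi_u\Big(\frac1u+\mu_t\Big)\le S+\frac1{c_t}\Big(\frac1t+S\Big).$$

For $t\ge2$, the inequalities $z\le e^{z-1}$ and $t/u\ge1+(t-u)/t$ give

$$tS=\sum_{u<t}\frac tu\,e^{-c_tt/u}\le e^{-c_t}\sum_{j\ge1}e^{-(c_t-1)j/t}\le\frac{te^{-c_t}}{c_t-1}=\frac t{t-1}.$$

For $t=1$ we have $S=0$. In both cases the expected total profit is at most $\kappa_t(1/t+S)$, where

$$\kappa_t=\frac t{2t-1}+\frac1{c_t}$$

decreases to $1/2$ as $t$ grows. We may therefore bound the profit of each product by crediting $\kappa_u/u$ for each period $u$ in which it is displayed. As $T\to\infty$,

$$V\le N\sum_{u=1}^T\frac{\kappa_u}u=\Big(\frac12+o(1)\Big)N\ln T,
\qquad V^0\ge N\sum_{t=1}^T\frac1{t+1}.$$

Fix $T$ so that $V/V^0<1/2+\varepsilon$.

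We now approximate this instance by Gamma-Poisson products. Give each test product shape $m=1$, parameter $\alpha$ and margin $r=\alpha\mu_t$. Its profit rate $\Theta$ then has exactly the law above. Give each safe product the margin $1/(t+1)$ and let both of its parameters equal a large integer. Let $\alpha\to0$ and let that integer tend to infinity. The value $V^0$ is unchanged.

Once a test product has been displayed, its posterior mean $\mu$ satisfies $\mathbb E(\Theta-\mu)^2\le r\mu_t\to0$, because $r$ times its first sales count estimates $\Theta$ with that mean squared error. In any state, (6) gives

$$\mu\le\eta\le\mu+T\,\mathbb E\big[|\Theta-\mu|\bigm|\text{state}\big].$$

The indices of tested and safe products thus converge in probability to their values in the first instance. For an untested product, $\mathbb EH_{t-1}(x',\lambda)$ lies between $(t-1)\mathbb E[\mu(x')-\lambda]^+$ and $(t-1)\mathbb E[\Theta-\lambda]^+$, so its index converges too.

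In the first instance, ties at the shelf cutoff occur almost surely only among identical untested products. Couple the two instances by giving the test products the same rates $\Theta$. Up to relabeling of identical products, the policy then makes the same decisions in both with probability tending to one. Expected profit is the expected sum of the displayed rates, and these sums are uniformly integrable. Hence $V$ converges to its value in the first instance. □

### A.9 Proof of Proposition 5

We may assume $\rho\ge2/N$. Use the notation of §A.5 with $D_t=t$. Lemmas 3 and 4 hold at every state, however it was reached, and adding products cannot decrease $\Phi_{t,t}$ or $Q_t$. By Lemma 4(i),

$$\Phi_{t,t-1}(\mathbf x_t)\ge\Phi_{t,t}(\mathbf x_t^-)+\frac2NQ_t(\mathbf x_t^-)+\Big(\rho-\frac2N\Big)Q_t(\mathbf x_t).$$

The sum of the $N$ largest coordinates of a vector is convex, so $Q_t(\mathbf x_t)\ge P_t$. Apply Lemma 3 and sum over $t$ as in §A.5. The boundedness assumptions make all expectations finite. □

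## References

Bradt, R. N., S. M. Johnson, and S. Karlin. 1956. On Sequential Designs for Maximizing the Sum of $n$ Observations. *Ann. Math. Statist.* **27** 1060-1074.

Brown, D. B. and J. E. Smith. 2020. Index Policies and Performance Bounds for Dynamic Selection Problems. *Management Science.* **66**(7) 3029-3050.

Caro, F. and J. Gallien. 2005. Dynamic Assortment with Demand Learning for Seasonal Consumer Goods. Working Paper, MIT, January 10. Revised version in *Management Science* **53**(2) 276-292, 2007.

Castañon, D. A. 1997. Approximate Dynamic Programming for Sensor Management. *Proc. 36th IEEE Conference on Decision and Control*, 1202-1207.

Farias, V. F. and R. Madan. 2011. The Irrevocable Multiarmed Bandit Problem. *Operations Research.* **59**(2) 383-399.

Ghalme, G., S. Dhamal, S. Jain, S. Gujar, and Y. Narahari. 2021. Ballooning Multi-Armed Bandits. *Artificial Intelligence.* **296**.

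Gittins, J. C. 1979. Bandit Processes and Dynamic Allocation Indices. *J. Roy. Statist. Soc. Series B.* **41** 148-177.

Goel, A., S. Khanna, and B. Null. 2009. The Ratio Index for Budgeted Learning, with Applications. *Proc. ACM-SIAM Symposium on Discrete Algorithms.*

Guha, S. and K. Munagala. 2013. Approximation Algorithms for Bayesian Multi-Armed Bandit Problems. arXiv:1306.3525.

Guha, S., K. Munagala, and M. Pál. 2010. Multiarmed Bandit Problems with Delayed Feedback. arXiv:1011.1161.

Hu, W. and P. Frazier. 2017. An Asymptotically Optimal Index Policy for Finite-Horizon Restless Bandits. arXiv:1707.00205.

Kleinberg, R., B. Waggoner, and E. G. Weyl. 2016. Descending Price Optimally Coordinates Search. *Proc. ACM Conference on Economics and Computation.*

Lattimore, T. 2016. Regret Analysis of the Finite-Horizon Gittins Index Strategy for Multi-Armed Bandits. *Proc. Conference on Learning Theory*, PMLR **49** 1214-1245.

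Mate, A., et al. 2021. Efficient Algorithms for Finite Horizon and Streaming Restless Multi-Armed Bandit Problems. arXiv:2103.04730.

Niño-Mora, J. 2011. Computing a Classic Index for Finite-Horizon Bandits. *INFORMS J. Computing.* **23**(2) 254-267.

Sleator, D. D. and R. E. Tarjan. 1985. Amortized Efficiency of List Update and Paging Rules. *Comm. ACM.* **28**(2) 202-208.

Weber, R. 1992. On the Gittins Index for Multiarmed Bandits. *Ann. Appl. Probab.* **2**(4) 1024-1033.

Whittle, P. 1980. Multi-Armed Bandits and the Gittins Index. *J. Roy. Statist. Soc. Series B.* **42** 143-149.

Whittle, P. 1981. Arm-Acquiring Bandits. *Ann. Probab.* **9**(2) 284-292.

Whittle, P. 1988. Restless Bandits: Activity Allocation in a Changing World. *J. Appl. Probab.* **25A** 287-298.

Zheng, D., X. Xu, and Y. Yang. 2026. Multi-Armed Bandits with Arriving Arms: Sequential Screening, Dynamic Regret, and Sublinear Guarantees. arXiv:2606.09002.
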